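# Tight Query Bounds for Linear Classification in Terms of the Margin Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many entries of an $n\times d$ data matrix must be read to find a linear separator, as a function of the margins $\gamma_1\le\dots\le\gamma_n$ of all the examples. The answer is
$$\tilde\Theta\Big(kd+\sum_{i>k}\min\{d,\gamma_i^{-2}\}\Big),$$
where $k$ is the largest index with $k\gamma_k^2\le 1$. The algorithm does not know the margins, and the hidden logarithmic factors do not depend on them. The lower bound holds for every $d\ge3$ and every sequence of margins in $(0,1/6]$. Equal margins recover the $\tilde O((n+d)/\gamma_1^2)$ query bound of Clarkson, Hazan, and Woodruff (2012). We also prove a general result for convex programs with many linear constraints, which gives bounds of the same form for solving the hard-margin SVM, the Lasso, and matrix games exactly. The analysis resembles the constrained self-bounding argument that Masoudian and Seldin (2021) developed for bandits.

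## 1. Introduction

A linear classifier can often be trained without looking at most of the data. If $n$ examples in the unit ball of $\mathbb R^d$ are separable with margin $\sigma$, the perceptron makes at most $1/\sigma^2$ updates (Novikoff, 1962), but it scans the data to find them. Building on Grigoriadis and Khachiyan (1995), Clarkson et al. (2012) showed that reading $\tilde O((n+d)/\sigma^2)$ of the $nd$ entries suffices, and that this is nearly optimal in the worst case. Their method has been extended to soft margins (Hazan et al., 2011) and to $\ell_p$ geometries (Li et al., 2021). Recent methods with a better dependence on the accuracy read the whole matrix (Carmon et al., 2024; Karmarkar et al., 2026). So do exact methods that discard inactive constraints, such as random sampling (Clarkson, 1995) and safe screening (El Ghaoui et al., 2012; Ogawa et al., 2013).

The smallest margin is a brittle measure of difficulty. A single example close to the boundary makes $(n+d)/\sigma^2$ larger than the matrix. Generalization theory has long avoided this problem by using the whole distribution of margins (Schapire et al., 1998). To our knowledge, the corresponding question for queries has been open: how many entries are needed for a given margin distribution, and can the answer stay sublinear when the smallest margin tends to zero?

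The closest instance-dependent results concern matrix games. Maiti et al. (2023a) find exact equilibria with few queries when both players' equilibrium supports are small. Maiti et al. (2023b) and Ito et al. (2025) give gap-dependent bounds under noisy feedback, the latter by a self-bounding analysis. These results do not cover Euclidean classification.

Our answer has a parallel in best-of-both-worlds bandits. Masoudian and Seldin (2021) observed that the optimization problem behind a self-bounding analysis should be solved without dropping the constraint that its variables are probabilities. The solution then splits at a threshold, and small gaps no longer make it diverge. We design a classification algorithm whose query cost satisfies a self-bounding inequality, with margins in place of gaps, and whose variables are again probabilities.

Write $Q(\gamma)=kd+\sum_{i>k}\min\{d,\gamma_i^{-2}\}$. We prove the following results, which Table 1 illustrates.

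1. A separator can be found with $\tilde O(Q(\gamma))$ expected queries. Here $\gamma$ may be the margin vector of any unit separator.
2. For every margin sequence in $(0,1/6]$ and every $d\ge 3$, $\Omega(Q(\gamma))$ queries are necessary, even if the sequence is known.
3. The maximum-margin classifier can be found exactly with $\tilde O(Q(\gamma^*-\sigma))$ expected queries, where $\gamma^*$ is its margin vector.
4. More generally, a convex program with $n$ linear constraints over a subset of the unit ball can be solved exactly with $\tilde O(Q(\Delta))$ expected queries, where $\Delta$ lists the slacks at any optimal point. No condition number enters the bound.

| Margins | Clarkson et al. (2012), or reading everything | This paper |
|---|---|---|
| All at least $\gamma$ | $(n+d)/\gamma^2$ | $(n+d)/\gamma^2$ |
| $C$ arbitrarily small, the rest at least $\gamma$ | $nd$ | $Cd+(n+d)/\gamma^2$ |
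| $\gamma_i\asymp i/n$ | $nd$ | $n\sqrt d+n^{2/3}d$ |
| Arbitrary | $\min\{nd,(n+d)/\gamma_1^2\}$ | $Q(\gamma)$, with a matching lower bound |

*Table 1: Number of entries read to find a separator, omitting logarithmic factors in $n$ and $d$.*

## 2. Problem Setting

The input is an unknown matrix $A\in\mathbb R^{n\times d}$ with rows $a_1,\dots,a_n$. A query $(i,j)$ returns $A_{ij}$ exactly. Algorithms may be randomized and adaptive. We count only queries, so an algorithm may solve exactly any convex program that involves only entries it has already read.

In *linear classification*, $a_i$ is the $i$-th example multiplied by its label, and $\|a_i\|_2\le1$. The margins of a vector $u$ are $\gamma_i(u)=\langle a_i,u\rangle$, and $u$ is a *separator* if all of them are positive. We assume that a separator exists. The maximum-margin classifier $u^*$ is the unit vector that maximizes $\min_i\gamma_i(u)$, and $\sigma$ is the maximum value.

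For $\Delta\in[0,\infty)^n$, replace all entries larger than $1$ by $1$ and sort the result as $\Delta_{(1)}\le\dots\le\Delta_{(n)}$. Define
$$k(\Delta)=\max\{j: j\Delta_{(j)}^2\le1\},\qquad Q(\Delta)=k(\Delta)\,d+\sum_{i>k(\Delta)}\min\{d,\Delta_{(i)}^{-2}\}. \tag{1}$$
With $k=k(\Delta)$, the definition gives
$$\Delta_{(i)}^2>\frac1{k+1}\ \text{ for } i>k,\qquad \max\{n,d\}\le Q(\Delta)\le\min\Big\{nd,\frac{n+d}{\Delta_{(1)}^2}\Big\}. \tag{2}$$

**Additional Notation:** We write $(x)_+=\max\{x,0\}$, and $e_j$ is the $j$-th basis vector. Adding a scalar to a vector adds it to every coordinate. The failure probability is $\delta\in(0,1/10]$, and $\Lambda=\log^3(2d)\log(2nd/\delta)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and we have not optimized them.

## 3. Background: the Sublinear Perceptron and Self-Bounding Arguments

The sublinear perceptron estimates an inner product $\langle a_i,z\rangle$ from a single entry of $a_i$, whose column $j$ is drawn with probability proportional to $z_j^2$. In each round it does this once for every row and reads one row in full.

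**Theorem 1 (Clarkson et al., 2012).** *Given $\varepsilon\in(0,1)$, the sublinear perceptron runs in time $O(\varepsilon^{-2}(n+d)\log n)$. With probability at least $1/2$ it returns a vector in the unit ball whose margins are all at least $\sigma-\varepsilon$.*

In a self-bounding analysis (Zimmert and Seldin, 2021), the regret is bounded above by a function of the playing probabilities $q_{t,i}$, and below by $\sum_t\sum_i\Delta_iq_{t,i}-C$. Here $\Delta_i$ are the gaps and $C$ measures corruption. The two bounds are combined with weights $1+\lambda$ and $-\lambda$, and the result is maximized over $q$. Masoudian and Seldin (2021) keep the probability constraints in this maximization, and thereby obtain the worst-case and gap-dependent bounds from one problem. Our argument can be written in a similar form, although our proofs invoke none of their lemmas.

## 4. Main Results

Theorems 2 and 3 characterize the query complexity of finding a separator. The upper bounds follow from Theorem 4, which treats general convex programs.

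### 4.1 Tight bounds for linear classification

**Theorem 2.** *There is an algorithm that, given only $n$, $d$, and $\delta$, returns a separator with probability at least $1-\delta$. For every unit separator $u$, its expected number of queries is*
$$O\big(Q(\gamma(u))\,\Lambda\big). \tag{3}$$
*A second algorithm with the same inputs reports a finite sequence of vectors in the unit ball, the last of which equals $u^*$ with probability at least $1-\delta$. Its expected number of queries is*
$$O\big(Q(\gamma(u^*)-\sigma)\,\Lambda\big). \tag{4}$$
*For every $\varepsilon\in(0,1]$, the expected number of queries until it halts or reports a vector with all margins at least $\sigma-\varepsilon$ is*
$$O\big(Q(\gamma(u^*)-\sigma+\varepsilon)\,\Lambda\big). \tag{5}$$

Appendix B contains the proof. By (2), the bound (5) is never worse than the query bound of Theorem 1, up to logarithmic factors. The bound (3) can be polynomially better. For example, let $d=n$, let $\sqrt n$ examples have arbitrarily small positive margins, and let the others have constant margin. Then (3) is $\tilde O(n^{3/2})$, whereas Theorem 1 gives nothing below $n^2$.

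**Theorem 3.** *Let $d\ge3$ and $0<\gamma_1\le\dots\le\gamma_n\le1/6$. Consider the inputs for which some unit vector $u$ satisfies $\gamma_i(u)\ge\gamma_i$ for all $i$. An algorithm that returns a separator with probability at least $2/3$ on each of these inputs makes $\Omega(Q(\gamma))$ expected queries on one of them.*

Appendix C contains the proof. Since $Q$ is nonincreasing in each coordinate (Lemma 8), the bound (3) is optimal up to the factor $\Lambda$ for every such margin sequence.

### 4.2 A general result for linearly constrained convex programs

Fix $p\in(1,2]$ with dual exponent $p^*$. Write $\|\cdot\|=\|\cdot\|_p$ and $R=1/(p-1)$, and assume $\|a_i\|_{p^*}\le1$. The algorithm knows a closed convex subset $\mathcal K$ of the unit $\ell_p$ ball, a continuous convex function $f$ on $\mathcal K$, and numbers $b_1,\dots,b_n$. The slacks are $s_i(v)=\langle a_i,v\rangle-b_i$, and the program is
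$$\min\{f(v): v\in\mathcal K,\ s_i(v)\ge0\text{ for all }i\}. \tag{6}$$

**Theorem 4.** *Suppose that (6) is feasible. The algorithm below reports a finite sequence of points and halts. With probability at least $1-\delta$, all reported points are feasible, and the last one is optimal both for (6) and for its relaxation to the rows read in full.*

*For a feasible point $u$, let $N(u)$ be the number of queries until the algorithm halts or reports a feasible point $v$ with $f(v)<f(u)$. Then*
$$\mathbb E[N(u)]=O\big(R^2\,Q(s(u))\,\Lambda\big). \tag{7}$$
*In particular, for optimal $u$ this bounds the expected total number of queries.*

Section 5 contains the proof. We note two further applications.

*Lasso.* Consider $\min_\beta\frac12\|y-X\beta\|_2^2+\alpha\|\beta\|_1$ with $\alpha>0$, where $y$ and the columns $x_j$ have Euclidean norm at most one. The optimal residual $\theta^*$ is the projection of $y$ onto $\{\theta:|\langle x_j,\theta\rangle|\le\alpha\ \forall j\}$. Projections of $y$ onto convex sets containing $0$ stay in the unit ball, so Theorem 4 applies with slacks $\alpha\pm\langle x_j,\theta^*\rangle$. The Lasso restricted to the columns read in full has the same residual. Its solution, padded with zeros, therefore satisfies the optimality conditions of the full problem.

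*Matrix games and boosting.* For $A\in[-1,1]^{n\times d}$, consider maximizing $t$ subject to $Aw\ge t$, with $w$ in the simplex and $|t|\le 1$. Use the variable $(w,t)/2$, the rows $(a_i,-1)/e$, and $p^*=\max\{2,\log(d+1)\}$. By Lemma 8, an exact solution $(w^*,t^*)$ costs $\tilde O(Q(Aw^*-t^*))$ expected queries.

**The algorithm.** The algorithm consists of independent runs, each with a budget parameter $B\ge d$. Let $L$ be the largest integer with $4^L\le\min\{d,B/d\}$. For *levels* $\ell=0,\dots,L$, define
$$g_\ell=2^{-\ell},\qquad c_\ell=\begin{cases}4^\ell,&\ell<L,\\ d,&\ell=L,\end{cases}\qquad \pi_\ell=\frac{4^\ell c_\ell}{B}\le1,\qquad \rho=g_L .$$
A run maintains the set $S$ of rows read in full, a set $P$ of penalties, and a threshold $\tau$. These determine
$$\mathcal K_S=\{v\in\mathcal K:s_i(v)\ge0\ \forall i\in S\},\qquad F(v)=R\|v\|^2+\sum_{(i,\ell)\in P}\big(4g_\ell-s_i(v)\big)_+^2 .$$
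Every row $i\notin S$ has a level $\ell_i$ and an estimate $\hat s_i$ of its current slack.

> **Algorithm 1: Run$(B)$**
>
> Start with $S=P=\emptyset$, $\tau=\infty$, and all $\ell_i=0$. Repeat:
>
> 1. Let $w$ minimize $F$ over $\{v\in\mathcal K_S:f(v)\le\tau\}$. If this set is empty, end the run.
> 2. Update the estimates $\hat s_i$ as described below.
> 3. If some $i\notin S$ has $\hat s_i<2g_{\ell_i}$, pick one such row and let $\ell=\ell_i$. We call this an *alarm* $(i,\ell)$. Toss a coin with heads probability $\pi_\ell$.
>    - On heads, read row $i$, add $i$ to $S$, and add $(i,\ell)$ to $P$.
>    - On tails with $\ell<L$, set $\ell_i=\ell+1$.
>    - On tails with $\ell=L$, read row $i$ and add $i$ to $S$.
> 4. If there was no alarm, report a minimizer $v$ of $f$ over $\{v\in\mathcal K_S:\|v-w\|\le\rho\}$. If $f(v)=\min_{\mathcal K_S}f$, halt the whole algorithm. Otherwise set $\tau=f(v)$.

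*Estimates.* The run keeps checkpoints $\bar w_0,\dots,\bar w_{L+1}$, with $\bar w_0=0$. For $h\ge1$, the checkpoint $\bar w_h$ starts at the first iterate and is reset to $w$ in step 2 whenever $\|\bar w_h-w\|>2^{-h}$. After these resets, the differences $z_h=\bar w_h-\bar w_{h-1}$ satisfy $\|z_h\|\le3\cdot2^{-h}$.

A row $i\notin S$ at level $\ell$ holds estimates $Z_{i,h}$ of $\langle a_i,z_h\rangle$ for $h=1,\dots,\ell+1$, and we set $\hat s_i=\sum_hZ_{i,h}-b_i$. Each $Z_{i,h}$ is the median of $m=\lceil8\log(2nd/\delta)\rceil$ averages, each over $144(L+1)^24^{\ell-h}$ one-entry samples (Lemma 7). It is drawn afresh when the row enters a level and whenever $z_h$ changes.

*Outer loop.* Let $\Gamma=10^8R^2m\log_2^3(2d)$. For $B=d,2d,4d,\dots$, execute Run$(B)$ and cut it off after $\Gamma B$ queries. At the first $B$ with $\Gamma B>nd$, instead read the whole matrix, report an optimal point, and halt.

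Several ingredients have precedents. The one-entry estimator is from Clarkson et al. (2012) and Li et al. (2021), and checkpoints at dyadic distances are used by Carmon et al. (2024). Refining the accuracy row by row resembles elimination in bandits (Even-Dar et al., 2006). Squared hinge terms appear in the perceptron bound of Freund and Schapire (1999), and a growing minimum-norm potential in Li and Long (2002). Solving exactly on sampled constraints goes back to Clarkson (1995), and level constraints on the objective to Lemaréchal et al. (1995).

## 5. Proofs

We first record how the *potential* $\Phi=F(w)$ evolves during a run. We use the strong convexity of the squared $\ell_p$ norm (Ball et al., 1994): for $1<p\le2$, the function $\psi(v)=R\|v\|^2$ satisfies
$$\psi(v)\ge\psi(w)+\langle\nabla\psi(w),v-w\rangle+\|v-w\|^2 .$$

**Lemma 5.** *The potential is nonnegative and has the following properties.*

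1. *If $(w',\Phi')$ occurs later in the run than $(w,\Phi)$, then $\|w'-w\|^2\le\Phi'-\Phi$.*
2. *Adding a penalty $(i,\ell)$ when $s_i(w)\le3g_\ell$ raises the potential by at least $g_\ell^2/2$.*
3. *Updating $\tau$ in step 4 raises the potential by at least $\rho^2$.*

*Proof.* Strong convexity and the optimality of $w$ give $F(v)\ge\Phi+\|v-w\|^2$ on the domain of step 1. Over time $F$ only grows. The domain only shrinks, since in step 4 we have $f(v)\le f(w)\le\tau$. This proves the first claim.

For the second, let $w'$ be the next iterate and $x=\|w'-w\|$. Hölder's inequality gives $s_i(w')\le3g_\ell+x$. Hence $\Phi'\ge\Phi+x^2+(g_\ell-x)_+^2\ge\Phi+g_\ell^2/2$.

For the third, the next iterate satisfies $w'\in\mathcal K_S$ and $f(w')\le f(v)$. Suppose that $\|w'-w\|<\rho$. Then $f(w')=f(v)$, and $w'$ is a local minimizer of $f$ on $\mathcal K_S$. By convexity it is a global minimizer, so the algorithm would have halted. Thus $\|w'-w\|\ge\rho$, and the first claim applies. ∎

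A run has at most $n(L+1)$ alarms. Each row carries at most one penalty, so $\Phi\le R+16n$, and Lemma 5 bounds the number of updates of $\tau$. Every run is therefore finite.

### 5.1 Overview of the Key Ideas Behind the Proof of Theorem 4

Checking a row with slack $g$ at a fixed point takes about $g^{-2}$ queries. Following the row along the whole run costs only logarithmic factors more, provided $\Phi=O(1)$. Indeed, Lemma 5 allows about $r^{-2}$ moves of length $r$, and each can be measured to accuracy $g$ with about $r^2/g^2$ queries.

The main difficulty is that the iterates may pass close to many constraints that are far from the comparison point $u$. The penalties push the iterates away from such constraints. To measure their effect, let $q_{\ell,i}$ be the expected number of alarms $(i,\ell)$, and define the expected cost of the alarms by
$$V=\sum_{\ell=0}^L\sum_{i=1}^nc_\ell\, q_{\ell,i}.$$
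Let $\Delta_i=\min\{1,s_i(u)\}$, and let $D_{\ell,i}=\min\{1,\Delta_i/(4g_\ell)\}$ be this gap on the scale of level $\ell$. We will prove the self-bounding inequality
$$V\ge\frac{32}{31}\sum_{\ell,i}c_\ell D_{\ell,i}\,q_{\ell,i}-C,\qquad C=\frac{2RB}{31}. \tag{8}$$
Levels play the role of bandit rounds, and the regularizer plays the role of corruption. For every $\lambda\ge0$ it follows that
$$V=(1+\lambda)V-\lambda V\le\sum_{\ell,i}c_\ell\Big(1+\lambda-\frac{32}{31}\lambda D_{\ell,i}\Big)q_{\ell,i}+\lambda C. \tag{9}$$

Without a constraint on $q$, one small gap makes the right side unbounded. This mirrors the perceptron, which can return to one example many times. Algorithm 1 lets each row raise at most one alarm per level, so the $q_{\ell,i}$ are probabilities. Like Masoudian and Seldin (2021), we keep this constraint when maximizing (9). Then $\lambda=0$ gives the worst-case bound $V\le\frac43nd$. The choice $\lambda=31$ cuts off the sum for row $i$ at the level where $g_\ell\approx\Delta_i$, which produces $Q(\Delta)$.

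### 5.2 Proof of Theorem 4

#### Proof of correctness

Call an estimate $Z_{i,h}$ drawn at level $\ell$ *wrong* if its error exceeds $\eta=g_\ell/(2(L+1))$. Each average that enters it has variance at most
$$\frac{9\cdot4^{-h}}{144(L+1)^24^{\ell-h}}=\frac{\eta^2}{4}.$$
By Lemma 7, a fresh estimate is wrong with conditional probability at most $e^{-m/8}\le\delta/(2nd)$. Estimates with $z_h=0$ are exact, and all others use at least one query. The runs make at most $2nd$ queries in total. So with probability at least $1-\delta$, no completed estimate is wrong.

As long as no estimate is wrong, the identity $\sum_{h\le\ell+1}z_h=\bar w_{\ell+1}$ gives
$$|\hat s_i-s_i(w)|\le\frac{g_{\ell_i}}2+\|\bar w_{\ell_i+1}-w\|\le g_{\ell_i}. \tag{10}$$
In step 4, every $i\notin S$ therefore has $s_i(w)\ge g_{\ell_i}\ge\rho$. The reported point lies in $\mathcal K_S$ and within distance $\rho$ of $w$, so it is feasible. If the algorithm halts there, the point minimizes $f$ over $\mathcal K_S$, and hence is optimal for (6). The final stage of the outer loop is always correct.

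#### Proof of the self-bounding inequality (equation (8))

Fix a feasible $u$ and a budget $B$. Consider Run$(B)$ without its cutoff. Follow it until it halts, reports a point $v$ with $f(v)<f(u)$, or completes a wrong estimate, whichever comes first. Call this the *stopped run*.

From now on, $S$, $P$, and $\Phi$ denote the final values in the stopped run, and $q_{\ell,i}$ is the probability that it contains the alarm $(i,\ell)$. Let $\hat V$ be the sum of $c_\ell$ over its alarms, so that $V=\mathbb E[\hat V]$.

Throughout the stopped run $\tau\ge f(u)$. Thus $u$ lies in the domain of step 1, which is never empty, and $\Phi\le F(u)$. By (10), every alarm $(i,\ell)$ has $s_i(w)<3g_\ell$. Lemma 5 and the inequality $(1-x)_+^2\le1-\min\{1,x\}$ for $x\ge0$ now give
$$\frac12\sum_{(i,\ell)\in P}g_\ell^2\ \le\ \Phi\ \le\ R+16\sum_{(i,\ell)\in P}g_\ell^2\,(1-D_{\ell,i}). \tag{11}$$
Each coin is independent of the past, so $\mathbb P((i,\ell)\in P)=\pi_\ell q_{\ell,i}$. Since $\pi_\ell g_\ell^2=c_\ell/B$, taking expectations yields
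$$\frac V{2B}\ \le\ \mathbb E[\Phi]\ \le\ R+\frac{16}B\sum_{\ell,i}c_\ell(1-D_{\ell,i})\,q_{\ell,i}. \tag{12}$$
Multiplying by $2B$ and rearranging gives (8).

#### Solving the constrained optimization problem

Relabel the rows so that $\Delta_1\le\dots\le\Delta_n$. Write $k=k(\Delta)$ and $Q=Q(\Delta)$, and assume $B\ge128Q$. We bound
$$U=\max_{0\le q_{\ell,i}\le1}\ \sum_{\ell,i}c_\ell(1-D_{\ell,i})\,q_{\ell,i}\ \le\ \sum_{i=1}^n\ \sum_{\ell:\,4g_\ell>\Delta_i}c_\ell .$$

A row $i\le k$ contributes at most $\sum_{\ell<L}4^\ell+d\le\frac43d$.

For a row $i>k$, the levels $\ell<L$ form a geometric sum with $4^\ell<16\Delta_i^{-2}$ and $4^\ell\le d/4$. They contribute at most $22\min\{d,\Delta_i^{-2}\}$. Level $L$ contributes only if
$$\Delta_i^2<16\cdot4^{-L}<64\max\{1/d,\ d/B\}.$$
By (2) and $B\ge128kd$, we have $\Delta_i^2>1/(2k)\ge64d/B$. So level $L$ contributes only if $\Delta_i^2<64/d$, and then $c_L=d\le64\min\{d,\Delta_i^{-2}\}$.

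Altogether $U\le86Q\le B$. Equation (9) with $\lambda=31$ and equation (12) give
$$V\le32U+2RB\le34RB,\qquad \mathbb E[\Phi]\le R+\frac{16U}B\le17R. \tag{13}$$

#### Proof of the query bound (equation (7))

**Lemma 6.** *The stopped run makes at most*
$$288(L+1)^3m\,(1+\Phi)(n+4\hat V)+2\Phi B+\hat V$$
*queries.*

*Proof.* A row is read in full only when it receives a penalty or raises an alarm at level $L$. By (11), $|P|\le2\Phi/\rho^2\le2\Phi B/d$. Alarms at level $L$ have $c_L=d$. Reading rows therefore costs at most $2\Phi B+\hat V$.

For $h\ge1$, successive values of $\bar w_h$ are iterates at distance more than $2^{-h}$. By Lemma 5 there are at most $4^h\Phi$ resets of $\bar w_h$, so $z_h$ changes at most $2\cdot4^h\Phi$ times. While a row stays at level $\ell$, its estimates cost at most
$$\sum_{h=1}^{\ell+1}(1+2\cdot4^h\Phi)\cdot144(L+1)^24^{\ell-h}m\ \le\ 288(L+1)^3m\,(1+\Phi)\,4^\ell .$$
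Every row starts at level $0$. It enters level $\ell+1$ only after an alarm with $c_\ell=4^\ell$. Hence the sum of $4^\ell$ over all rows and all levels they visit is at most $n+4\hat V$. ∎

Let $B\ge128Q$. By (13) and Markov's inequality, with probability at least $0.8$ we have both $\Phi\le170R$ and $\hat V\le340RB$. Since $n\le B$ and $L+1\le\log_2(2d)$, Lemma 6 then bounds the number of queries by
$$288\cdot171\cdot1361\,R^2(L+1)^3mB+680RB<\Gamma B .$$
A wrong estimate is completed within the first $\Gamma B\le nd$ queries with probability at most $\delta\le0.1$. So, whatever happened in earlier runs, with probability at least $0.7$ this run halts or reports a feasible point with $f(v)<f(u)$ before its cutoff.

Let $B_0<256Q$ be the first budget in the sequence $d,2d,4d,\dots$ that is at least $128Q$. The stage with budget $B$ costs at most $\Gamma B$ queries. This also holds for the final stage, which always halts. Therefore
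$$\mathbb E[N(u)]\le2\Gamma B_0+\sum_{j\ge1}0.3^j\,2^j\,\Gamma B_0=3.5\,\Gamma B_0=O(R^2Q\Lambda).\qquad∎$$

## 6. Discussion

Up to logarithmic factors, the cost of finding a separator splits over the examples. The $k$ examples closest to the boundary cost $d$ queries each, however small their margins are. Every other example costs what is needed to estimate its margin at a known classifier. The same accounting, applied to slacks, gives exact solutions of convex programs.

Three questions remain. First, we bound queries and not running time. The sublinear perceptron also runs in sublinear time, while our algorithm repeatedly solves convex programs on the rows it has read. Second, a factor $\Lambda$ separates our upper and lower bounds, and for equal margins Theorem 1 has fewer logarithms. Third, Theorem 3 concerns finding a separator. We have not shown that (4) is tight for every slack vector of the maximum-margin problem.

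## Appendix A. Technical Lemmas

The first lemma combines the known one-entry estimator with the standard median-of-means argument.

**Lemma 7.** *Let $\|a\|_{p^*}\le1$ and $z\ne0$. Draw $j$ with probability $\mu_j=|z_j|^p/\|z\|^p$ and let $X=a_jz_j/\mu_j$. Then $\mathbb E[X]=\langle a,z\rangle$ and $\mathbb E[X^2]\le\|z\|^2$. If $m$ independent averages of such samples each have variance at most $\eta^2/4$, their median has error larger than $\eta$ with probability at most $e^{-m/8}$.*

*Proof.* Unbiasedness is immediate. Since $2/p^*+(2-p)/p=1$, Hölder's inequality gives
$$\mathbb E[X^2]=\|z\|^p\sum_{j:z_j\ne0}a_j^2|z_j|^{2-p}\le\|z\|^p\,\|a\|_{p^*}^2\,\|z\|^{2-p}\le\|z\|^2 .$$
By Chebyshev's inequality, each average has error larger than $\eta$ with probability at most $1/4$. The median can fail only if at least half of them do. By Hoeffding's inequality this has probability at most $e^{-m/8}$. ∎

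**Lemma 8.** *Write $Q_d$ for the quantity (1) in dimension $d$. It is nonincreasing in each coordinate of $\Delta$, and $Q_{d+1}(\Delta/c)\le4c^2Q_d(\Delta)$ for every $c\ge1$.*

*Proof.* $Q_d$ is a sum of $n$ terms. The $i$-th equals $d$ if $i\Delta_{(i)}^2\le1$ and $\min\{d,\Delta_{(i)}^{-2}\}$ otherwise. Each term is nonincreasing in $\Delta_{(i)}$, which proves the first claim.

For the second we may therefore assume that all entries of $\Delta$ are at most $1$. Let $k=k(\Delta)$ and $k'=k(\Delta/c)\ge k$. If $k'>k$, then (2) gives $c^2\ge k'\Delta_{(k')}^2>k'/(k+1)$. In either case $k'\le2c^2k$, so $k'(d+1)\le4c^2kd$. Each remaining term grows by a factor of at most $\max\{2,c^2\}$. ∎

## Appendix B. Proof of Theorem 2

#### Proof of the bound for finding a separator (equation (3))

Apply Theorem 4 with $p=2$, $f=0$, all $b_i=0$, and $\mathcal K$ the unit ball. Every unit separator $u$ is optimal and has slack vector $\gamma(u)$, which gives (3).

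It remains to make the output a strict separator. If the algorithm reads the whole matrix, it returns any separator. Otherwise it halts in step 4. If no estimate was wrong, then $\langle a_i,w\rangle\ge0$ for $i\in S$ and $\langle a_i,w\rangle\ge\rho$ for $i\notin S$. Let $u_S$ be a unit vector with positive margins on the rows in $S$. Such a vector exists and can be found without further queries. Then $w+\frac\rho2u_S$ has a positive margin on every row.

#### Proof of the bounds for the maximum margin (equations (4) and (5))

Apply Theorem 4 in dimension $d+1$ with $p=2$, rows $(a_i,-1)/\sqrt2$, all $b_i=0$, and
$$\mathcal K=\{(w,t):\|w\|_2\le\tfrac12,\ |t|\le\tfrac12\},\qquad f(w,t)=-t .$$
Whenever the algorithm reports $(w,t)$, report $2w$. If $(w,t)$ is feasible, all margins of $2w$ are at least $2t$. The unique optimal point is $(u^*,\sigma)/2$.

For $\varepsilon\in[0,1]$, the point $(u^*,\sigma-\varepsilon)/2$ is feasible, with slack vector $(\gamma(u^*)-\sigma+\varepsilon)/\sqrt8$. Equation (7) and Lemma 8 give (4) for $\varepsilon=0$ and (5) for $\varepsilon>0$. ∎

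## Appendix C. Proof of Theorem 3

Let $k=k(\gamma)$ and $r=\lceil\min\{k,d-1\}/40\rceil$. Either $r=1$ or $r\le\min\{k,d-1\}/20$. Using $\gamma_1\le1/6$ in the first case and $\gamma_k\le k^{-1/2}$ in the second, we get
$$r\le k,\qquad 2r+1\le d,\qquad \gamma_i\le\frac1{\sqrt{18r}}\ \text{ for }i\le r. \tag{14}$$

Suppose that the algorithm makes at most $T/15$ expected queries on every input in the class. Cut it off after $T$ queries. By Markov's inequality it still succeeds with probability at least $3/5$. For each of the two input distributions below, we fix its random bits so that it is deterministic and keeps this success probability. To show that an input is in the class, it suffices to exhibit a suitable vector of norm at most one, since normalizing only increases its margins.

#### First construction: $T\ge r(d-1)/160$

Draw $j_1,\dots,j_r$ independently and uniformly from $\{1,\dots,d-1\}$, and draw independent uniform signs $\xi_1,\dots,\xi_{d-1}$. Set $a_i=\xi_{j_i}e_{j_i}$ for $i\le r$ and $a_i=e_d$ for $i>r$. By (14), the vector
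$$u=\frac1{\sqrt2}\,e_d+\frac1{\sqrt{2r}}\sum_{j\in\{j_1,\dots,j_r\}}\xi_je_j$$
shows that every such input is in the class.

Fix a row $i\le r$ that receives at most $T/r$ queries in expectation. Let $G$ be the event that no other row uses column $j_i$ and that the entry $(i,j_i)$ is never queried. If $G$ fails, one of the following happens.

- Another row uses column $j_i$. This has probability at most $(r-1)/(d-1)\le1/40$.
- Row $i$ receives more than $(d-1)/20$ queries. This has probability at most $20T/(r(d-1))$.
- The entry $(i,j_i)$ is among the first $\lfloor(d-1)/20\rfloor$ queries to row $i$. Condition on everything except $j_i$. Until that entry is found, the algorithm behaves as if row $i$ were zero, so this has probability at most $1/20$.

On $G$, flipping $\xi_{j_i}$ changes neither the event nor the output. The output has a positive margin on row $i$ for at most one of the two signs. The success probability is thus at most $\frac12+\frac12\mathbb P(G^c)$, which forces $\mathbb P(G^c)\ge1/5$. Hence $20T/(r(d-1))\ge\frac15-\frac1{40}-\frac1{20}=\frac18$.

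#### Second construction: $T\ge\frac1{720}\sum_{i>r}\min\{r,\gamma_i^{-2}\}$

We may assume $n>r$. For $i>r$, let $\beta_i=\lceil36r\gamma_i^2\rceil\le r$, and fix $\lfloor r/\beta_i\rfloor$ disjoint blocks $J\subseteq\{1,\dots,r\}$ of size $\beta_i$. Either $\beta_i=1$ or $\beta_i\le72r\gamma_i^2$, so the number $M$ of pairs $(i,J)$ satisfies
$$M\ge\sum_{i>r}\frac r{2\beta_i}\ge\frac1{144}\sum_{i>r}\min\{r,\gamma_i^{-2}\}.$$

Define a base matrix by
$$a_j=\frac1{\sqrt2}\Big(e_j-\frac{e_d}{\sqrt r}\Big)\ \text{ for }j\le r,\qquad a_i=\frac12\sqrt{\frac{\beta_i}r}\,e_d\ \text{ for }i>r .$$
Draw a pair $(i,J)$ and a sign $\xi$ uniformly, and replace row $i$ by
$$a_i^\xi=a_i+\frac1{2\sqrt{\beta_i}}\sum_{j\in J}(\xi e_{r+j}-e_j).$$
All rows have norm at most one, and so does
$$u=\frac13e_d+\frac2{3\sqrt r}\Big(\sum_{j\le r}e_j+\xi\sum_{j\in J}e_{r+j}\Big).$$
This vector has margin $1/\sqrt{18r}$ on the first $r$ rows. On every row $i'>r$, including the replaced one, its margin is $\frac16\sqrt{\beta_{i'}/r}\ge\gamma_{i'}$. So the input is in the class.

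No vector is a separator for both signs, because
$$a_i^{+}+a_i^{-}+\sqrt{2/\beta_i}\,\sum_{j\in J}a_j=0 .$$
Different pairs $(i,J)$ modify disjoint sets of entries, and the algorithm sees the base matrix until it queries a modified entry. It therefore finds one with probability at most $T/M$. Otherwise its output does not depend on $\xi$. Thus $\frac35\le\frac12+\frac T{2M}$, which gives $T\ge M/5$.

#### Combining the constructions

If $k\le d-1$, then $k\le40r$. By (2), every $i>k$ also satisfies $\gamma_i^{-2}<k+1\le80r$.

If $k\ge d$, then $d\le80r$. Moreover $\gamma_i^{-2}\ge k\ge d$ for $i\le k$, so $Q(\gamma)=\sum_{i=1}^n\min\{d,\gamma_i^{-2}\}$.

In both cases
$$Q(\gamma)\le40\,rd+80\sum_{i>r}\min\{r,\gamma_i^{-2}\}.$$
By the two constructions, the right side is $O(T)$. ∎
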